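\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathrm{L}}

\title{\LARGE \bf On the sampling schedules that preserve feedback passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sampling schedules under which feedback passivation is always possible. The systems are smooth and input-affine, with a proper storage having a nondegenerate minimum. Preservation is understood on compact sets, from some instant on, with time-varying storages comparable to the original one. Under zero-order hold, a schedule with bounded intervals $\delta_k$ preserves feedback passivity of every such system if and only if $\sum_k\delta_k^5<\infty$. For polynomial holds of degree $p$ the exponent is $2p+5$. The threshold is attained by an explicit feedback that does not know when the next sample will come, and on one cubic system no controller does better. Under periodic sampling, a strictly feedback passive polynomial system cannot be stabilized with any polynomial hold, whereas analytic, globally asymptotically stable designs are recovered by a hold containing an internal model.
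\end{abstract}

\begin{keywords}
Sampled-data control, Passivity-based control, Aperiodic sampling, Stability of nonlinear systems.
\end{keywords}

\section{Introduction}

Passivity-based control proceeds in two steps. A state feedback makes the plant passive with a prescribed storage function, and output damping then dissipates the stored energy \cite{BIW}. The first step, feedback passivation, underlies backstepping, energy balancing and interconnection and damping assignment \cite{IDA}. It often leaves the loop without any dissipation margin, while a digital implementation perturbs the energy balance at every sample.

Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{source} asked whether a feedback passive system remains feedback passive under sampling. Combining average passivity \cite{average} with input-Lyapunov matching \cite{tanasa}, they gave a positive answer, with the same storage $S_d$, when $\Lie_gS_d$ vanishes only at the equilibrium. This hypothesis excludes single-input systems of dimension at least two whose input field is nonzero at the equilibrium (Remark \ref{rem:zero}). Later work describes sampled port-Hamiltonian models \cite{hamiltonian} and digital energy shaping, with an admissible period that depends on the state \cite[Remark 4.2]{attitude}.

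Other approaches either use a stability margin or accept a loss. Fast sampling gives practical stability \cite{NTK}, and asymptotic stability when the design is locally exponentially stable \cite{Lin}. The degradation of passivity indices is bounded in \cite{XOG}. Redesign \cite{NG,GWN} and higher-order holds \cite{ZK} reduce the error, but under zero-order hold, matching trajectories beyond second order requires a Lie bracket condition \cite{GWN}. To our knowledge, the question of \cite{source} has remained open without such margins or conditions.

We answer it for all sampling schedules with bounded intervals $\delta_k$ and all polynomial holds, in the class of systems with a proper, nondegenerate storage. With a hold of degree $p$, feedback passivity of every system in the class is preserved, in the semiglobal sense of Definition \ref{def:pres}, exactly when
\begin{equation}\label{eq:law}
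\sum_{k}\delta_k^{2p+5}<\infty .
\end{equation}
For the zero-order hold the exponent is $5$. It drops to $3$ if the storage is kept up to a scalar factor, and to $2$ under emulation. Sufficiency holds for any number of inputs, with no controllability, detectability or commutativity assumption. It rests on an estimate valid for every sufficiently fast schedule, however irregular: the accumulated energy error is at most a constant times the partial sum in (\ref{eq:law}), and only past intervals need to be known. Necessity holds against all controllers. It concerns the class, since particular systems can tolerate slower schedules.

Several ingredients are adapted from other fields. Gaining accuracy through a change of coordinates is Butcher's effective order \cite{butcher}, and our change of coordinates is of Goh's type \cite{goh}. Feeding back iterated integrals of the hold error is the noise shaping of sigma-delta modulation \cite{DD}, used here with an adaptive time scale as in dynamic high-gain design \cite{praly}. The obstruction is the quadratic drift along $[g,[f,g]]$ \cite{sussmann}, which also limits the order of splitting methods \cite{BLM}.

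Section \ref{sec:recalls} states the problem and Section \ref{sec:main} contains the main result. Section \ref{sec:periodic} treats periodic sampling, Section \ref{sec:ex} works out the pendulum, and Section \ref{sec:conc} concludes.
\smallskip

\emph{Notations.} Smooth means $C^\infty$. The Jacobian of $f$ is $Df$, and $\Lie_f$ is the derivative along $f$, applied entrywise to vectors and matrices. The columns of $g$ are $g_l$. Positive constants $c,C$ may change from line to line and never depend on $k$ or on the schedule.

\section{Recalls and Problem Statement}\label{sec:recalls}

\subsection{The continuous-time design}

Consider the smooth dynamics
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with the desired equilibrium placed at the origin.

\begin{assumption}\label{as}
There are a smooth feedback $\gamma$ and a smooth, proper, positive definite function $S_d$ such that $\nabla^2S_d(0)\succ0$ and $\Lie_{f_d}S_d\le0$, where $f_d=f+g\gamma$.
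\end{assumption}
\smallskip

Then $u=\gamma(x)+v$ makes (\ref{eq:plant}) passive with output $h_d=g^\top\nabla S_d$. The design is \emph{strict} if $\Lie_{f_d}S_d<0$ away from the origin. We write $\phi^t$ for the flow of $f_d$ and $\gamma^{(j)}=\Lie_{f_d}^j\gamma$. Since $f_d(0)=0$, we have $\gamma^{(j)}(0)=0$ for $j\ge1$.

\begin{remark}\label{rem:zero}
Let $m=1$, $n\ge2$ and $g(0)\ne0$. Then $h_d(sg(0))$ changes sign with $s$, and $\R^n\setminus\{0\}$ is connected. So $h_d$ has zeros other than the origin, and the matching feedback of \cite{source}, whose series involves division by $h_d$, is not available there.
\end{remark}

\subsection{Sampled-data passivity and problem statement}

A \emph{schedule} is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with $\delta_k=t_{k+1}-t_k\le1$. Set $I_k=[t_k,t_{k+1}[$ and $x_k=x(t_k)$. A \emph{hold} is a finite-dimensional space $\mathcal H$ of continuous functions on $[0,1]$ that contains the constants. An input is \emph{admissible} if each component of $s\mapsto u(t_k+s)$ agrees on $[0,\delta_k[$ with an element of $\mathcal H$. The hold \emph{of degree $p$} consists of the polynomials of degree at most $p$, so $p=0$ is the zero-order hold. The exact sampled model is $x_{k+1}=P_k(x_k,u_k)$ with $u_k\in\mathcal H^m$.

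Given a feedback $\gamma_k:\R^n\to\mathcal H^m$ and a storage $S_{k+1}$, put $V_k(x,v)=S_{k+1}(P_k(x,\gamma_k(x)+v))$ for $v\in\R^m$. As in \cite{source,average}, the passifying output is the average
\[
h_k(x,v)=\frac1{\delta_k}\int_0^1\nabla_vV_k(x,sv)\,\mathrm ds .
\]

\begin{definition}\label{def:pres}
Feedback passivity is \emph{preserved} on a sublevel set $K=\{S_d\le\bar s\}$, $\bar s>0$, if there are $k_0$, constants $\underline c,\overline c>0$, smooth feedbacks $\gamma_k$ and smooth storages $S_k$ such that $\underline c\,S_d\le S_k\le\overline c\,S_d$ and
\begin{equation}\label{eq:pass}
V_k(x,v)-S_k(x)\le\delta_k\,v^\top h_k(x,v)
\end{equation}
for all $k\ge k_0$, $x\in K$ and $\|v\|\le1$.
\end{definition}
\smallskip

The lower bound on $S_k$ rules out a storage that simply fades away. Because $V_k(x,v)-V_k(x,0)=\delta_kv^\top h_k(x,v)$, it suffices to check (\ref{eq:pass}) at $v=0$. For $v=0$, preservation implies
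\begin{equation}\label{eq:gain}
\sup\Big\{\frac{\|x_k\|}{\|x_j\|}:\ k\ge j\ge k_0,\ 0<\|x_j\|\le\epsilon\Big\}<\infty
\end{equation}
for some $\epsilon>0$. Our problem is to find the schedules that preserve feedback passivity of every system satisfying Assumption \ref{as}. The next lemma turns summable errors into an exact dissipation inequality.

\begin{lemma}\label{lem:weight}
For each compact set $K'$ there is $C_1$ such that $z\in K'$, $\varepsilon_k\in[0,1]$ and $\|z_+-\phi^{\delta_k}(z)\|\le\varepsilon_k\|z\|$ imply
\begin{equation}\label{eq:match}
|S_d(z_+)-S_d(\phi^{\delta_k}(z))|\le C_1\varepsilon_kS_d(z).
\end{equation}
If $\sum\varepsilon_k<\infty$ and $\mu_k=\exp(C_1\sum_{j\ge k}\varepsilon_j)$, then
\begin{equation}\label{eq:diss}
\mu_{k+1}S_d(z_+)-\mu_kS_d(z)\le\int_0^{\delta_k}\Lie_{f_d}S_d(\phi^s(z))\,\mathrm ds .
\end{equation}
\end{lemma}

\begin{proof}
On compact sets $\|\nabla S_d(z)\|\le C\|z\|$, $\|\phi^{\delta_k}(z)\|\le C\|z\|$ and $\|z\|^2\le CS_d(z)$, which gives (\ref{eq:match}). Multiply by $\mu_{k+1}$, and use $\mu_{k+1}(1+C_1\varepsilon_k)\le\mu_k$, $\mu_{k+1}\ge1$ and $\Lie_{f_d}S_d\le0$.
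\end{proof}

\section{Digital passivation under arbitrary sampling}\label{sec:main}

We first locate the limits of the two usual strategies.

\begin{proposition}\label{prop:usual}
Consider the zero-order hold and the class of all systems satisfying Assumption \ref{as}.

(a) Emulation, $\gamma_k=\gamma$, always preserves feedback passivity if and only if $\sum\delta_k^2<\infty$.

(b) Preservation with storages $S_k=\mu_kS_d$, $\mu_k\in\R$, is always possible if and only if $\sum\delta_k^3<\infty$.
\end{proposition}

\begin{proof}
By Taylor's formula, the feedbacks $\gamma$ and $\gamma+\frac{\delta_k}2\gamma^{(1)}$ reproduce $\phi^{\delta_k}(x)$ on $K$ up to $C\delta_k^2\|x\|$ and $C\delta_k^3\|x\|$, respectively. Lemma \ref{lem:weight} gives sufficiency.

For necessity in (a), take $\dot x=(x_2,u)$ and $\gamma=-x_1$. The sampled closed loop is linear with determinant $1+\delta_k^2/2$, so (\ref{eq:gain}) forces $\sum\delta_k^2<\infty$.

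For (b), take $\dot x=Ax+Bu=(x_2,-x_1+x_2+u)$, $\gamma=-x_2$ and $S_d=\|x\|^2/2$. Let $b$ be a unit vector orthogonal to $\int_0^{\delta_k}e^{sA}B\,\mathrm ds$, and let $x=e^{\delta_kA^\top}b$. Since $A+A^\top=2BB^\top$ and $(A,B)$ is controllable,
\[
\|x\|^2=1+2\int_0^{\delta_k}(b^\top e^{sA}B)^2\,\mathrm ds\ge1+c\delta_k^3 .
\]
For every $u$ we have $b^\top P_k(x,u)=\|x\|^2$, hence $\|P_k(x,u)\|^2\ge(1+c\delta_k^3)\|x\|^2$. The same holds for all multiples of $x$. Thus $\mu_{k+1}(1+c\delta_k^3)\le\mu_k$, and $\inf\mu_k>0$ forces $\sum\delta_k^3<\infty$.
\end{proof}

\subsection{The main result}

The worst case occurs in dimension three. For $x=(\zeta,y)\in\R^2\times\R$, consider
\begin{equation}\label{eq:ex}
\begin{split}
\dot\zeta&=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\zeta+\big(y^2-\rho(\|\zeta\|^2)\big)\zeta,\\
\dot y&=u-\zeta_1,
\end{split}
\end{equation}
where $\rho$ is smooth and nondecreasing on $[0,\infty[$, with $\rho(0)=0$. Assumption \ref{as} holds with $S_d=\|x\|^2/2$ and $\gamma=\zeta_1-(1+\|\zeta\|^2)y$, because
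\[
\Lie_{f_d}S_d=-\rho(\|\zeta\|^2)\|\zeta\|^2-y^2 .
\]
The design is strict if $\rho>0$ on $]0,\infty[$.

\begin{theorem}\label{th:main}
For a schedule and the hold of degree $p$, the following are equivalent.

(i) $\sum_k\delta_k^{2p+5}<\infty$.

(ii) For every system satisfying Assumption \ref{as}, feedback passivity is preserved on every sublevel set of $S_d$.

(iii) The same holds for every strict design.

(iv) For (\ref{eq:ex}) with $\rho=0$, there are $k_0$ and a neighborhood of the origin such that, from each $x_{k_0}$ in it, some admissible input keeps $\|x_k\|\le1/2$ for all $k\ge k_0$.
\end{theorem}
\smallskip

Statement (iv) involves neither a storage nor a feedback structure. When (i) fails, therefore, no change of storage, discontinuity or controller memory can help. Sufficiency follows from a quantitative result that requires no summability.

\begin{theorem}\label{th:ctrl}
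Let Assumption \ref{as} hold, and fix $p$ and a sublevel set $K$. There are $\delta^\star,C>0$ such that, for every schedule with $\sup\delta_k\le\delta^\star$, there exist diffeomorphisms $T_k$ of $\R^n$, smooth feedbacks $\gamma_k$ of degree $p$, and numbers $\varepsilon_k\in[0,1]$ with the following properties.

(a) $T_k$ and $\gamma_k$ depend on the schedule only through $\delta_0,\dots,\delta_{k-1}$, and $T_0$ is the identity.

(b) $T_k-\mathrm{id}$ vanishes at the origin and outside a fixed compact set. Its $C^1$ norm is at most $C\max_{j<k}\delta_j^{p+2}$, and tends to zero if $\delta_k\to0$.

(c) If $x_k\in K$ and $x_{k+1}=P_k(x_k,\gamma_k(x_k))$, the corrected states $z_j=T_j^{-1}(x_j)$ satisfy
\begin{align}
\|z_{k+1}-\phi^{\delta_k}(z_k)\|&\le\varepsilon_k\|z_k\|,\label{eq:local}\\
\sum_{j\le k}\varepsilon_j&\le C\sum_{j\le k}\delta_j^{2p+5}.\label{eq:budget}
\end{align}
\end{theorem}
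\smallskip

By (\ref{eq:match}), the input-$S_d$ matching equality of \cite{source} then holds in the corrected state up to the relative error $C_1\varepsilon_k$, including at the zeros of $h_d$.

\subsection{A causal filter for the feedback gains}

Set $q=p+3$ and $\nu=2p+4$. Let $\mathbb A$ be the algebra of real polynomials in $\lambda$ modulo $\lambda^\nu$. A last subscript $j$ denotes the coefficient of $\lambda^j$.

The filter does not depend on the plant. Its state consists of a continuous function $\omega=(\omega_0,\dots,\omega_{q-1})\in(\lambda^{p+1}\mathbb A)^q$ and a time scale $\ell_k$, with $\omega(0)=0$ and $\ell_0=0$. For $t=t_k+s\in I_k$, define
\begin{align}
\alpha_k(s)&=\sum_{j=0}^p\frac{(\lambda s)^j}{j!}-\sum_{i=0}^{q-1}\binom qi\ell_k^{\,i-q}\omega_i(t_k),\label{eq:alpha}\\
\omega_q(t)&=e^{-\lambda s}\alpha_k(s)-1,\label{eq:omq}\\
\dot\omega_i&=-\lambda\omega_i+\omega_{i+1},\qquad 0\le i<q.\label{eq:filter}
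\end{align}
The second sum in (\ref{eq:alpha}) is omitted for $k=0$. Note that $\omega_q\in\lambda^{p+1}\mathbb A$. For the test signal $e^{\lambda t}$, the function $e^{\lambda t}\omega_q$ is the hold error and $e^{\lambda t}\omega_i$ is its $(q-i)$-fold integral. The scale is updated by
\[
\ell_{k+1}=\begin{cases}\ell_k-\kappa\delta_k&\text{if }\delta_k\le a\ell_k\quad\text{(short step)},\\ \Lambda\delta_k&\text{otherwise}\quad\text{(long step)}.\end{cases}
\]

\begin{lemma}\label{lem:filter}
There are $a,\kappa,\Lambda,C>0$, depending only on $p$, such that for every schedule $\delta_k\le\ell_{k+1}\le\Lambda\max_{j\le k}\delta_j$ and, on $I_k$,
\begin{equation}\label{eq:bounds}
|\alpha_{k,j}|\le C\ell_{k+1}^{\,j},\qquad|\omega_{i,j}|\le C\ell_{k+1}^{\,q-i+j}\quad(0\le i\le q).
\end{equation}
Moreover
\begin{equation}\label{eq:sum}
\sum_{j\le k}\delta_j\ell_{j+1}^{\,\nu}\le C\sum_{j\le k}\delta_j^{\nu+1},
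\end{equation}
and $\ell_k\to0$ whenever $\delta_k\to0$.
\end{lemma}

\begin{proof}
We take $a\le1/2$, $\kappa\le1$ and $\Lambda\ge1/a$. Then $\delta_k\le\ell_{k+1}$ and $\ell_k\le2\ell_{k+1}$ for both kinds of step, and the upper bound on $\ell_{k+1}$ is clear.

Let $\Delta_\ell$ be the diagonal operator multiplying $\omega_{i,j}$ by $\ell^{q-i+j}$, for $i<q$. For $k\ge1$ put $X_k=\Delta_{\ell_k}^{-1}\omega(t_k)$. Rescaling $s$ by $\ell_k$ and $\lambda$ by $1/\ell_k$ removes $\ell_k$ from (\ref{eq:alpha})--(\ref{eq:filter}). Hence
\[
\Delta_{\ell_k}^{-1}\omega(t_k+\ell_k\tau)=\Xi(\tau)X_k+\Upsilon(\tau),
\]
where $\Xi$ and $\Upsilon$ are polynomials in $\tau$ depending only on $p$, with $\Xi(0)=I$ and $\Upsilon(0)=0$. They have two further properties.

First, $\Xi'(0)=M-\lambda$, where $M$ is the companion matrix of $(s+1)^q$. Multiplication by $\lambda$ is nilpotent and commutes with $M$, so $\Xi'(0)$ is Hurwitz. Choose a quadratic Lyapunov norm $|\cdot|$ and then $a$ so that
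\[
|\Xi(\tau)|\le1-2c\tau,\qquad|\Upsilon(\tau)|\le C\tau\qquad(0\le\tau\le a).
\]

Second, row $(i,j)$ of $\Xi$ and $\Upsilon$ has degree at most $q-i+j$. Indeed $\omega_{q,j}$ has degree at most $j$ in time, and $\dot\omega_{i,j}=-\omega_{i,j-1}+\omega_{i+1,j}$. Therefore $\Delta_\tau^{-1}\Xi(\tau')$ and $\Delta_\tau^{-1}\Upsilon(\tau')$ are uniformly bounded for $\tau\ge a$ and $0\le\tau'\le\tau$.

Now let $\tau=\delta_k/\ell_k$. On a short step,
\[
X_{k+1}=\Delta_{1-\kappa\tau}^{-1}\big(\Xi(\tau)X_k+\Upsilon(\tau)\big).
\]
For $\kappa$ small, $|\Delta_{1-\kappa\tau}^{-1}|\le1+c\tau$, so $|X_{k+1}|\le(1-c\tau)|X_k|+C\tau$. On a long step,
\[
X_{k+1}=\Delta_\Lambda^{-1}\Delta_\tau^{-1}\big(\Xi(\tau)X_k+\Upsilon(\tau)\big).
\]
For $\Lambda$ large this gives $|X_{k+1}|\le\frac12|X_k|+C$. On the first step, $\Delta_{\delta_0}^{-1}\omega(\delta_0\tau')=\Upsilon(\tau')$. Thus $X_k$ stays in a fixed ball. The bounds on $\Xi$ and $\Upsilon$ now give (\ref{eq:bounds}) for $i<q$ throughout $I_k$. The bounds for $\alpha_k$ and $\omega_q$ follow from (\ref{eq:alpha}) and (\ref{eq:omq}).

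Finally,
\[
(\nu+1)\kappa\,\delta_k\ell_{k+1}^{\,\nu}\le\ell_k^{\,\nu+1}-\ell_{k+1}^{\,\nu+1}+C\delta_k^{\nu+1}.
\]
This holds by convexity on short steps, and because $\ell_{k+1}=\Lambda\delta_k$ on long ones. Summation gives (\ref{eq:sum}). Since $\ell_k\ge0$ and $\sum\delta_k=\infty$, there are infinitely many long steps. The scale decreases between them, so $\delta_k\to0$ implies $\ell_k\to0$.
\end{proof}

\subsection{The passivating feedback}

We now prove Theorem \ref{th:ctrl}. Multiply $f$ and $g$ by a smooth, compactly supported $\psi\ge0$ equal to one on $\{S_d\le\bar s+1\}$, and cut $\gamma$ off outside the support of $\psi$. This replaces $f_d$ by $\psi f_d$, so Assumption \ref{as} persists. The feedback below is uniformly bounded. For $\delta^\star$ small, a step that starts in $K$ is therefore the same for the original and the modified system, and we work with the latter.

For $\beta\in\mathbb A$ write $\langle\beta\rangle(z)=\sum_{j<\nu}\beta_j\gamma^{(j)}(z)$. Define
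\begin{align*}
\eta_i(t,z)&=\langle\omega_i(t)\rangle(z),\qquad\sigma=\eta_{q-1},\qquad w=\eta_q,\\
\mathcal A&=Df+\textstyle\sum_l\gamma_l\,Dg_l,\\
G_0&=g,\qquad G_{i+1}=\mathcal AG_i-\Lie_{f_d}G_i,\\
Q(\sigma,w)&=\textstyle\sum_l w_l\,Dg_l\,g\,\sigma ,
\end{align*}
where the subscript $l$ denotes input components and all coefficients are evaluated at $z$. The change of coordinates and the feedback are
\begin{align}
T(t,z)&=z+\sum_{i=0}^{q-1}G_i\,\eta_{q-1-i}+\tfrac12Q(\sigma,\sigma),\label{eq:T}\\
u(t_k+s)&=\langle\alpha_k(s)\rangle(z_k),\qquad z_k=T_k^{-1}(x_k),\label{eq:u}
\end{align}
with $T_k=T(t_k,\cdot)$. The input (\ref{eq:u}) has degree at most $p$ in $s$. By (\ref{eq:bounds}) and continuity of $\omega$, the $C^1$ norm of $T_k-\mathrm{id}$ is at most $C\ell_k^{\,p+2}$. For $\delta^\star$ small, $T_k$ is thus a diffeomorphism whose inverse has Lipschitz constant at most $2$. Statements (a) and (b) follow.

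To prove (c), fix $k$, put $\ell=\ell_{k+1}\le1$, and evaluate all functions along $z(t)=\phi^{t-t_k}(z_k)$, $t\in I_k$. In this proof $O(\ell^j)$ denotes a quantity bounded by $C\ell^j\min\{1,\|z_k\|\}$. For $j\ge1$ the function $\gamma^{(j)}$ is bounded, Lipschitz and zero at the origin. Hence (\ref{eq:bounds}) gives
\begin{equation}\label{eq:e1}
\eta_i=O(\ell^{\nu-i}),\qquad\sigma=O(\ell^{p+2}),\qquad w=O(\ell^{p+1}).
\end{equation}
Differentiation along $z(t)$ acts on $\langle\cdot\rangle$ as multiplication by $\lambda$, except on the last coefficient. So, by (\ref{eq:filter}), for $i<q$,
\begin{equation}\label{eq:e2}
\dot\eta_i=\eta_{i+1}+\omega_{i,\nu-1}\gamma^{(\nu)}=\eta_{i+1}+O(\ell^\nu).
\end{equation}
Expand each $\gamma^{(j)}(z_k)$ in (\ref{eq:u}) backward from $z(t)$, with remainder $O(\ell^{\nu-j})$. Since $|\alpha_{k,j}|\le C\ell^j$, we obtain
\begin{equation}\label{eq:e3}
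\begin{split}
u(t)&=\langle e^{-\lambda s}\alpha_k(s)\rangle(z(t))+O(\ell^\nu)\\
&=\gamma(z(t))+w+O(\ell^\nu).
\end{split}
\end{equation}
The leading parts of $\sigma$ and $w$ are parallel:
\begin{align*}
\sigma&=\omega_{q-1,p+1}\,\gamma^{(p+1)}+O(\ell^{p+3}),\\
w&=\omega_{q,p+1}\,\gamma^{(p+1)}+O(\ell^{p+2}).
\end{align*}
Together with (\ref{eq:e1}), this gives
\begin{equation}\label{eq:e4}
Q(\sigma,w)-Q(w,\sigma)=O(\ell^\nu).
\end{equation}
Each of the two terms is only $O(\ell^{\nu-1})$. This cancellation is why noncommuting input fields cost nothing.

Let $\hat x(t)=T(t,z(t))$ and $\xi=\sum_{i<q}G_i\eta_{q-1-i}$. Then $\hat x-z=\xi+O(\ell^\nu)$ and $\xi=g\sigma+O(\ell^{p+3})$, so $\|\hat x-z\|^2=O(\ell^\nu)$. Taylor's formula and (\ref{eq:e3}) yield
\[
f(\hat x)+g(\hat x)u=f_d+\mathcal A\xi+gw+Q(\sigma,w)+O(\ell^\nu).
\]
On the other hand, (\ref{eq:e2}) and the definition of $G_i$ make the derivative of $\xi$ telescope:
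\[
\dot\xi=\mathcal A\xi+gw-G_q\eta_0+O(\ell^\nu).
\]
Here $\eta_0=O(\ell^\nu)$. Consequently
\[
\dot{\hat x}=f_d+\mathcal A\xi+gw+\tfrac12\big(Q(\sigma,w)+Q(w,\sigma)\big)+O(\ell^\nu).
\]
By (\ref{eq:e4}), $\hat x$ solves (\ref{eq:plant}) with the actual input up to a residual $O(\ell^\nu)$. It starts at $x_k$ and, by continuity of $\omega$, ends at $T_{k+1}(\phi^{\delta_k}(z_k))$. Gronwall's inequality and the Lipschitz bound on $T_{k+1}^{-1}$ give (\ref{eq:local}) with $\varepsilon_k=C\delta_k\ell_{k+1}^{\,\nu}$. This is at most one for $\delta^\star$ small, and (\ref{eq:budget}) is (\ref{eq:sum}). Theorem \ref{th:ctrl} is proved.

\begin{corollary}\label{cor}
Under Assumption \ref{as} and (\ref{eq:law}), the feedback (\ref{eq:u}), started at a sufficiently late instant $t_{k_0}$, preserves feedback passivity on $K$ with $S_k=\mu_k\,S_d\circ T_k^{-1}$. The dissipation is retained in the sense of (\ref{eq:diss}), and $S_k/S_d\to1$ and $h_k\to h_d$ uniformly.

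If the origin is globally asymptotically stable for $f_d$, then $k_0$ can be chosen so that, for $v=0$, all trajectories starting at $t_{k_0}$ in a given compact subset of $\{S_d<\bar s\}$ converge to the origin.
\end{corollary}

\begin{proof}
Choose $k_0$ with $\delta_k\le\delta^\star$ for $k\ge k_0$. Theorem \ref{th:ctrl} and Lemma \ref{lem:weight} give (\ref{eq:diss}), hence (\ref{eq:pass}). The two limits follow from $\mu_k\to1$, statement (b), nondegeneracy of $S_d$, and $\partial_vP_k=\delta_k(g+O(\delta_k))$.

For $k_0$ large, $\underline c$ and $\overline c$ are as close to one as desired, so the trajectories in question stay in $K$. Then $S_k(x_k)$ decreases to a limit $L$, and $S_d(z_k)\to L$. Suppose $L>0$. Choose $\tau$ so that $S_d\circ\phi^t\le L/2$ on a compact neighborhood of $K$ for $t\ge\tau$. Let $k'$ be the first index with $t_{k'}\ge t_k+\tau$. By (\ref{eq:local}) and Gronwall's inequality, $z_{k'}-\phi^{t_{k'}-t_k}(z_k)\to0$. This gives $L\le L/2$, a contradiction.
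\end{proof}
\smallskip

For a zero-state detectable design, the last statement applies after replacing $\gamma$ by the damped feedback $\gamma-h_d$ \cite{BIW}.

\subsection{Necessity of the condition}

In (\ref{eq:ex}), write $\zeta=r(\cos\vartheta,\sin\vartheta)$ and $r_k=r(t_k)$. For every input,
\[
\vartheta=t+\vartheta_0,\qquad\frac{\mathrm d}{\mathrm dt}\log r=y^2-\rho(r^2).
\]
Keeping $y=0$ would require a sinusoidal input, and any deviation from it feeds the oscillator. For an arbitrary hold, let $d_k=d_k(\vartheta_0)\le1$ be the distance in $L^2(I_k)$ from $\sin(t+\vartheta_0)$ to the space of primitives of admissible inputs.

\begin{lemma}\label{lem:lower}
Let $b\le1/2$ and $\bar\rho=\rho(4b^2)\le1/2$. If an admissible input gives $0<r_k\le b$ and $r_{k+1}\le b$, then
\begin{equation}\label{eq:lower}
\log\frac{r_{k+1}}{r_k}\ge\frac18r_k^2d_k^2-2\bar\rho .
\end{equation}
\end{lemma}

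\begin{proof}
We have $r<2b$ on $I_k$. Otherwise, integrating from the last time at which $r=2b$ would give $r_{k+1}\ge2be^{-1/2}>b$. Put $Y=\int_{I_k}y^2\,\mathrm dt$. Then $\log(r_{k+1}/r_k)\ge Y-\bar\rho$, and $|r-r_k|\le Y+\bar\rho$ on $I_k$. The function
\[
y(t)+r_k\sin\vartheta(t)+\int_{t_k}^t(r-r_k)\cos\vartheta\,\mathrm ds
\]
is a primitive of $u$. Therefore $r_kd_k\le\sqrt Y+Y+\bar\rho$. It follows that $r_kd_k\le2\sqrt Y+\bar\rho$ if $Y\le1$, and this inequality is trivial if $Y>1$. Squaring gives $Y\ge\frac18r_k^2d_k^2-\frac14\bar\rho^2$, hence (\ref{eq:lower}).
\end{proof}
\smallskip

\emph{Proof of Theorem \ref{th:main}.} Corollary \ref{cor} gives (i)$\Rightarrow$(ii). Statement (ii) contains (iii), and implies (iv) by (\ref{eq:gain}). Suppose now that (i) fails.

The sum $d_k(0)^2+d_k(\pi/2)^2$ is the squared distance from $e^{\mathrm it}$ to the complex polynomials of degree at most $p+1$, on an interval of length $\delta_k$. It is a positive continuous function of $\delta_k$ alone. By Taylor's formula it is asymptotic to a positive multiple of $\delta_k^{2p+5}$ as $\delta_k\to0$. Hence
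\begin{equation}\label{eq:dist}
d_k(0)^2+d_k(\pi/2)^2\ge c\,\delta_k^{2p+5}.
\end{equation}
Fix $\vartheta_0\in\{0,\pi/2\}$ for which $\sum d_k^2=\infty$. All initial states below have $y=0$ and this phase.

For $\rho=0$, the radius is nondecreasing. If $r_{k_0}>0$ and $r_k\le1/2$ for all $k\ge k_0$, then (\ref{eq:lower}) gives $\log(r_{k+1}/r_k)\ge r_{k_0}^2d_k^2/8$. The sum of these terms diverges, which is impossible. So (iv) fails.

For each $j\ge2$, choose $N_j$ with
\[
\sum_{k=j}^{j+N_j-1}d_k^2\ge32j^4(1+\log j).
\]
Choose a smooth nondecreasing $\rho$, positive except at zero, with $\rho(4/j^2)\le1/(4N_j)$ for all $j\ge2$. A rapidly convergent sum of smooth increasing steps will do. The resulting design is strict.

Start at $t_j$ with $r_j=j^{-2}$, and suppose that an admissible input keeps $r_k\le1/j$ for $j\le k\le j+N_j$. Apply (\ref{eq:lower}) with $b=1/j$. First, $r_k\ge e^{-1/2}r_j\ge r_j/2$ throughout. Next,
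\[
\log\frac{r_{j+N_j}}{r_j}\ge\frac{1}{32j^4}\sum_{k=j}^{j+N_j-1}d_k^2-\frac12>\log j,
\]
which contradicts $r_{j+N_j}\le1/j$. Every input therefore amplifies this initial state by more than $j$. As $j$ is arbitrary, (\ref{eq:gain}) is violated and (iii) fails. \hfill$\blacksquare$

\begin{remark}
The estimate (\ref{eq:budget}) is also sharp on finite horizons. Take $\rho=0$ and $r_0=1/4$. By (\ref{eq:lower}) and (\ref{eq:dist}), for each $k$ one of the two phases gives, under every admissible input,
\[
\log(r_k/r_0)\ge\min\Big\{\log2,\ c\sum_{j<k}\delta_j^{2p+5}\Big\}.
\]
\end{remark}

\begin{remark}
Choosing the instants on line does not change the threshold. Theorem \ref{th:ctrl} is causal and holds along each trajectory. For necessity, take $\rho=0$ and $y,u\in\R^2$ in (\ref{eq:ex}), with $\dot y=u-\zeta$ and $\|y\|^2$ in place of $y^2$. The proof of Lemma \ref{lem:lower} is unchanged, and now $d_k^2\ge c\delta_k^{2p+5}$ for every phase. Every trajectory with $0<r_k\le1/2$ for all $k$ thus satisfies (\ref{eq:law}), whatever rule triggers the samples.
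\end{remark}

\subsection{Some computational aspects}

For the zero-order hold, $\omega$ has nine scalar components and
\[
u_k=\gamma(z_k)+\sum_{j=1}^3\alpha_{k,j}\,\gamma^{(j)}(z_k).
\]
The three gains are the same for all plants, and the storage does not enter the feedback.

For a constant period $\delta$, the filter can be dispensed with. The proof of (\ref{eq:local}) uses only (\ref{eq:omq}), (\ref{eq:filter}), (\ref{eq:bounds}) and $\omega_i\in\lambda\mathbb A$. These hold with $\ell_k=\delta$ for $\alpha_k=\delta\lambda/(1-e^{-\delta\lambda})$ and the periodic functions
\[
\omega_i(t)=\sum_{N\ne0}\lambda\Big(\lambda+\frac{2\pi\mathrm iN}\delta\Big)^{i-4}e^{2\pi\mathrm iNt/\delta}.
\]
At the sampling instants, $\omega_2=-\delta^2\lambda/12+O(\delta^4)$, while $\omega_0$ and $\omega_1$ are $O(\delta^4)$. Dropping time-independent $O(\delta^4)$ terms from $T$ changes the one-step error only by $O(\delta^5)$. Hence the time-invariant feedback
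\begin{equation}\label{eq:simple}
\begin{split}
u&=\gamma(z)+\frac\delta2\gamma^{(1)}(z)+\frac{\delta^2}{12}\gamma^{(2)}(z),\\
x&=z-\frac{\delta^2}{12}g(z)\gamma^{(1)}(z)
\end{split}
\end{equation}
satisfies (\ref{eq:local}) with $\varepsilon_k=C\delta^5$.

\section{The case of periodic sampling}\label{sec:periodic}

By Theorem \ref{th:main}, no constant period serves all systems. Even asymptotic stabilizability can be lost, unless the hold is adapted to the plant.

\begin{theorem}\label{th:neg}
Consider (\ref{eq:ex}) with $\rho(s)=s^2$, a strict polynomial design. Fix a period $\delta\le1$ and a hold whose restriction to $[0,\delta]$ contains no function $\cos(s+\vartheta)$, for instance any polynomial hold. There is $b_0>0$ such that, under every admissible input, every solution defined for all $t\ge0$ with $\zeta(0)\ne0$ satisfies $\limsup_k\|x_k\|\ge b_0$. So no controller makes the origin stable or attractive.
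\end{theorem}

\begin{proof}
The hold is finite-dimensional and the set of phases is compact, so $d_k\ge d$ for some $d\in\,]0,1]$. Put $b_0=d/100$ and suppose $r_k\le b_0$ for all large $k$. Either $r_{k+1}>2r_k$, or Lemma \ref{lem:lower} applies with $b=2r_k$ and gives
\[
\log\frac{r_{k+1}}{r_k}\ge r_k^2\Big(\frac{d^2}8-512r_k^2\Big)\ge\frac{d^2r_k^2}{16}.
\]
Thus $r_k$ is eventually increasing, with ratios bounded away from one. This contradicts $r_k\le b_0$.
\end{proof}
\smallskip

Here the hold must reproduce the frequency of the oscillator. For analytic designs, finitely many modes always suffice. The construction borrows the exponential holds of ripple-free regulation \cite{FE} and the finite-order internal models of \cite{HL}.

\begin{theorem}\label{th:hold}
Let Assumption \ref{as} hold with real analytic data, and let the origin be globally asymptotically stable for $f_d$. Fix a sublevel set $K$ and $\epsilon>0$. There are $N$, $\delta^\star>0$, and a hold spanned by the real and imaginary parts of functions $s^je^{\theta s}$, each $\theta$ a sum of at most $N$ eigenvalues of $Df_d(0)$, with the following property.

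Every schedule with $\sup\delta_k\le\delta^\star$ preserves feedback passivity on $K$, with a time-invariant feedback and a time-invariant storage $S$. Moreover $S_d\le S\le(1+\epsilon)S_d$ and, for $v=0$ and $x_k\in K$,
\[
S(x_{k+1})-S(x_k)\le-c\,\delta_k\|x_k\|^N .
\]
\end{theorem}

\begin{proof}
The function $W=S_d-S_d\circ\phi^1$ is analytic and nonnegative. If $W(x)=0$, then $S_d(\phi^t(x))$ is constant on $[0,1]$. By analyticity it is constant for all $t\ge0$, so $x=0$. By \L ojasiewicz's inequality \cite{BM}, an analytic function vanishing in a compact ball only at its center is bounded below in modulus by a multiple of a power of the distance to the center. Hence $W\ge c\|x\|^N$ on $K$ for some $N$.

Put $S=S_d+\epsilon\int_0^1S_d\circ\phi^t\,\mathrm dt$. Then $\Lie_{f_d}S\le-\epsilon W$, so on $K$
\begin{equation}\label{eq:loj}
S(\phi^{\delta_k}(x))-S(x)\le-c\,\delta_k\|x\|^N.
\end{equation}

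Since $f_d(0)=0$, the operator $\Lie_{f_d}$ acts on Taylor polynomials of order $N$ at the origin. Let $\chi$ be the characteristic polynomial of this action. The action is block triangular with respect to degree, so the roots of $\chi$ are the sums of at most $N$ eigenvalues of $Df_d(0)$, including the empty sum $0$. By the Cayley--Hamilton theorem, $\chi(\Lie_{f_d})\gamma=O(\|x\|^{N+1})$.

Take as hold the solution space of $\chi(\mathrm d/\mathrm ds)u=0$. Apply the solution with initial data $u^{(j)}(0)=\gamma^{(j)}(x_k)$ for $j<\deg\chi$. The difference $\gamma(\phi^s(x_k))-u(s)$ solves the same equation with zero initial data and a forcing term $O(\|x_k\|^{N+1})$. It is therefore $O(s\|x_k\|^{N+1})$. Gronwall's inequality gives
\[
\|x_{k+1}-\phi^{\delta_k}(x_k)\|\le C\delta_k^2\|x_k\|^{N+1}.
\]
For $\delta^\star$ small, the resulting error in $S$ is absorbed by (\ref{eq:loj}).
\end{proof}

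\section{The gravity pendulum revisited}\label{sec:ex}

The example of \cite{source} is $\dot x_1=x_2$, $\dot x_2=-\sin x_1-rx_2+u$, with friction $r\ge0$, target angle $x_1^\star$, and
\begin{align*}
\gamma(x_1)&=\sin x_1-\sin(x_1-x_1^\star),\\
S_d(x)&=\tfrac12x_2^2+1-\cos(x_1-x_1^\star).
\end{align*}
Its output $h_d=x_2$ vanishes on a whole line. Let $K$ be the compact component of $\{S_d\le\bar s\}$, $\bar s<2$, that contains the target. The proof of Theorem \ref{th:ctrl} uses only a neighborhood of $K$, so it applies here. Formula (\ref{eq:simple}) gives $z_1=x_1$, $z_2=x_2/(1-\delta^2\gamma'/12)$ and
\begin{align*}
u={}&\gamma+\frac\delta2\gamma'z_2\\
&+\frac{\delta^2}{12}\Big(\gamma''z_2^2-\gamma'\big(\sin(x_1-x_1^\star)+rz_2\big)\Big).
\end{align*}
The corrected storage
\[
S_d(z)=\frac{x_2^2}{2(1-\delta^2\gamma'(x_1)/12)^2}+1-\cos(x_1-x_1^\star)
\]
differs from the target one by a small change of inertia. It follows the continuous-time energy balance up to $O(\delta^5)$ per step, uniformly on $K$ and across the line $x_2=0$.

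\section{Conclusions and Perspectives}\label{sec:conc}

For smooth input-affine systems with a proper, nondegenerate storage, the schedules that always preserve feedback passivity under a hold of degree $p$ are those with $\sum\delta_k^{2p+5}<\infty$. The energy error accumulated by the proposed causal feedback has the best possible order, and advance knowledge of the schedule does not improve that order. At a constant rate the question of \cite{source} has a negative answer in general. It has a positive one for analytic, globally asymptotically stable designs once the hold contains an internal model.

Two questions remain open here. One is to find the threshold of an individual system, which should improve when $[g,[f,g]]$ and higher brackets vanish. The other is to find the smallest hold for which Theorem \ref{th:hold} holds.

\end{document}
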